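\documentclass[leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tridiag}{tridiag}

\title{Inverses of block diagonally dominant block tridiagonal matrices:
a short proof of the bounds of Echeverr{\'i}a, Liesen and Nabben\thanks{January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the bounds in~\cite{ELN} on the blocks of the inverse of a
row block diagonally dominant block tridiagonal matrix, including all their iterative
refinements. One induction on real numbers replaces the structure theorem for the
inverse and all matrix recurrences used in~\cite{ELN}. Apart from the dominance, we
only assume that each off-diagonal block has norm less than one after left
multiplication by the inverse of the diagonal block in its row. This is weaker than
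the assumptions of~\cite{ELN}: the off-diagonal blocks may be singular, and the
nonsingularity of the matrix becomes a conclusion.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{INVERSES OF BLOCK TRIDIAGONAL MATRICES}{INVERSES OF BLOCK TRIDIAGONAL MATRICES}

\section{Introduction}\label{s:intro}

The inverse of a banded matrix is usually full, but its entries often become small
away from the diagonal. Estimates of this decay tell us which parts of the inverse
can be neglected in a computation. They can be obtained from spectral information,
as in~\cite{DemMosSmi84}, or from diagonal dominance, as in~\cite{BoiEid25};
a broad account is given in~\cite{Ben16}. For scalar diagonally dominant tridiagonal
matrices very precise bounds are known; see,
e.g.,~\cite{Ker70,Nab99,PelPol01,ShiJi96}.

Echeverr{\'i}a, Liesen and Nabben~\cite[Theorems~2.6 and~2.7]{ELN} extended the bounds
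of~\cite{Nab99} to block tridiagonal matrices. Their proof, which is the only one of
the block result that we know of, starts from Ikebe's description~\cite{Ike79} of the
inverse by four sequences of matrices. This requires nonsingular off-diagonal blocks.
They then construct four more sequences, control them by Neumann series, and use them
to convert two of Ikebe's three-term recurrences into two-term recurrences. The refined
bounds come from a second pass through the estimates.

The purpose of this note is to show that all these constructions can be omitted. If we
take norms in the equation $AA^{-1}=I$ \emph{before} eliminating anything, then only a
three-term inequality between real numbers remains, and one induction gives all
refinement steps together (Section~\ref{s:bounds}). The ingredients are classical.
Comparing the entries in a column of the inverse with the diagonal entry goes back to
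Ostrowski~\cite{Ost52}. The induction is the forward sweep of scalar tridiagonal
elimination with inequalities in place of equations, and such estimates of neighboring
entries are familiar in the scalar case; cf.~\cite{Ker70,PelPol01,ShiJi96}. Our
contribution is the observation that this scalar argument proves the complete block
theorem, and under weaker assumptions. We also obtain a variant of the diagonal bounds
and two cases of equality (Section~\ref{s:sharp}), which are not needed for the main
proof. In all that follows, $\|\cdot\|$ is any submultiplicative norm on
$\mathbb{C}^{m\times m}$; in particular, $\|I\|>1$ is allowed.

\section{Bounds on the blocks of the inverse}\label{s:bounds}

We consider, for $n\geq 2$, a matrix
\begin{equation}\label{eq:A}
A=\begin{bmatrix}
A_1 & B_1    &         &         \\
C_1 & A_2    & \ddots  &         \\
    & \ddots & \ddots  & B_{n-1} \\
    &        & C_{n-1} & A_n
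\end{bmatrix}
\quad\text{with $A_i,B_i,C_i\in\mathbb{C}^{m\times m}$,}
\end{equation}
and we put $C_0=B_n=0$.

\begin{definition}\label{def:bdd}
The matrix \eqref{eq:A} is \emph{row block diagonally dominant} if $A_1,\dots,A_n$
are nonsingular and the numbers
\[
b_i=\|A_i^{-1}B_i\|,\qquad c_i=\|A_i^{-1}C_{i-1}\|
\]
satisfy $b_i+c_i\leq 1$ for $i=1,\dots,n$.
\end{definition}

This is the tridiagonal case of~\cite[Definition~2.1]{ELN}, which
follows~\cite{BenEtAl17} and relaxes the condition of Feingold and
Varga~\cite{FeiVar62}. Our standing assumption is that the $A_i$ are nonsingular and
\begin{equation}\label{eq:H}
b_i+c_i\leq 1,\qquad b_i<1,\qquad c_i<1,\qquad\text{for $i=1,\dots,n$.}
\end{equation}
In~\cite{ELN} it is assumed that $A$ is row block diagonally dominant, that $b_1<1$
and $c_n<1$, and that $A$ and $B_i,C_i$, $i=1,\dots,n-1$, are nonsingular. These
assumptions imply \eqref{eq:H}. Indeed, for $i<n$ they give $b_i>0$ and hence $c_i<1$,
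and for $i>1$ they give $c_i>0$ and hence $b_i<1$.

The bounds are expressed in terms of the following numbers. Let
$\tau_{0,t}=\omega_{n+1,t}=0$ for all $t\geq 0$. For $i=1,\dots,n$ let
$\tau_{i,0}=\omega_{i,0}=1$ and
\begin{equation}\label{eq:tau}
\tau_{i,t}=\frac{b_i}{1-c_i\tau_{i-1,t-1}},\qquad
\omega_{i,t}=\frac{c_i}{1-b_i\omega_{i+1,t-1}},\qquad\text{for $t=1,2,\dots$.}
\end{equation}
If $0\leq s\leq 1$, then $1-c_is$ is positive and at least $b_i$ by \eqref{eq:H}, and
the same holds with $b_i$ and $c_i$ interchanged. Thus all denominators in
\eqref{eq:tau} are positive, and all $\tau_{i,t}$ and $\omega_{i,t}$ lie in $[0,1]$.
The two recursions reach their boundary values after $i$ and $n+1-i$ steps,
respectively, so that
\begin{equation}\label{eq:stat}
\tau_{i,t}=\tau_{i,t-1}\quad\text{for $t>i$},\qquad
\omega_{i,t}=\omega_{i,t-1}\quad\text{for $t>n+1-i$}.
\end{equation}
For $t=1,\dots,n-1$ our numbers therefore coincide with those of~\cite{ELN}, where
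\eqref{eq:stat} is part of the definition. In particular, $\tau_{i,1}=b_i/(1-c_i)$ and
$\omega_{i,1}=c_i/(1-b_i)$.

We need a single lemma.

\begin{lemma}\label{lem:sweep}
Let $A$ be as in \eqref{eq:A}--\eqref{eq:H}, let $X$ be a block column with blocks
$X_1,\dots,X_n\in\mathbb{C}^{m\times m}$, and put $X_0=X_{n+1}=0$.
\begin{itemize}
\item[(a)] If the blocks $1,\dots,i$ of $AX$ vanish, where $0\leq i\leq n$, then
$\|X_i\|\leq\tau_{i,t}\|X_{i+1}\|$ for all $t\geq 0$.
\item[(b)] If the blocks $i,\dots,n$ of $AX$ vanish, where $1\leq i\leq n+1$, then
$\|X_i\|\leq\omega_{i,t}\|X_{i-1}\|$ for all $t\geq 0$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) by induction on $i$. The case $i=0$ holds since $X_0=0$. For $i\geq 1$ we
have $X_i=-A_i^{-1}C_{i-1}X_{i-1}-A_i^{-1}B_iX_{i+1}$, and so the induction hypothesis
gives, for $t\geq 1$,
\[
\|X_i\|\;\leq\; c_i\|X_{i-1}\|+b_i\|X_{i+1}\|
\;\leq\; c_i\tau_{i-1,t-1}\|X_i\|+b_i\|X_{i+1}\|.
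\]
Solving for $\|X_i\|$ yields the claim for $t\geq 1$. The case $t=0$ follows from
$\tau_{i,1}\leq 1=\tau_{i,0}$. Part (b) is part (a) with the order of the block rows
and columns reversed.
\end{proof}

We can now prove the main result. It contains~\cite[Theorem~2.6]{ELN} as the case
$t=1$, and~\cite[Theorem~2.7]{ELN} as the cases $t=1,\dots,n-1$.

\begin{theorem}\label{thm:main}
If $A$ is as in \eqref{eq:A}--\eqref{eq:H}, then $A$ is nonsingular, and for every
$t\geq 1$ the blocks of $A^{-1}=[Z_{ij}]$ satisfy
\begin{align}
\|Z_{ij}\|&\leq\|Z_{jj}\|\prod_{k=i}^{j-1}\tau_{k,t},&&\text{for $i<j$},\label{eq:above}\\
\|Z_{ij}\|&\leq\|Z_{jj}\|\prod_{k=j+1}^{i}\omega_{k,t},&&\text{for $i>j$}.\label{eq:below}
\end{align}
With $\delta_{j,t}=\tau_{j-1,t}\|C_{j-1}\|+\omega_{j+1,t}\|B_j\|$ we also have
\begin{equation}\label{eq:diag}
\frac{\|I\|}{\|A_j\|+\delta_{j,t}}\leq\|Z_{jj}\|\leq
\frac{\|I\|}{\|A_j^{-1}\|^{-1}-\delta_{j,t}},\qquad\text{for $j=1,\dots,n$,}
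\end{equation}
where the upper bound is asserted when its denominator is positive.
\end{theorem}

\begin{proof}
If $Ax=0$, then Lemma~\ref{lem:sweep}(a) with $X=[x,\dots,x]$ and $t=0$ gives
$\|X_1\|\leq\dots\leq\|X_{n+1}\|=0$. Hence $x=0$, and $A$ is nonsingular.

Now let $X$ be the $j$th block column of $A^{-1}$, and put $Z_{0,j}=Z_{n+1,j}=0$. Only
the $j$th block of $AX$ is nonzero, so the lemma gives
\begin{equation}\label{eq:step}
\|Z_{kj}\|\leq\tau_{k,t}\|Z_{k+1,j}\|\quad(k<j),\qquad
\|Z_{kj}\|\leq\omega_{k,t}\|Z_{k-1,j}\|\quad(k>j).
\end{equation}
Chaining these inequalities proves \eqref{eq:above} and \eqref{eq:below}. The $j$th
block of $AX$ is
\begin{equation}\label{eq:row}
C_{j-1}Z_{j-1,j}+A_jZ_{jj}+B_jZ_{j+1,j}=I.
\end{equation}
By \eqref{eq:step} with $k=j\pm1$, the numbers $\|A_jZ_{jj}\|$ and $\|I\|$ therefore
differ by at most $\delta_{j,t}\|Z_{jj}\|$. Since
$\|A_j^{-1}\|^{-1}\|Z_{jj}\|\leq\|A_jZ_{jj}\|\leq\|A_j\|\|Z_{jj}\|$, we obtain
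\[
\bigl(\|A_j^{-1}\|^{-1}-\delta_{j,t}\bigr)\|Z_{jj}\|\leq\|I\|\leq
\bigl(\|A_j\|+\delta_{j,t}\bigr)\|Z_{jj}\|,
\]
which proves \eqref{eq:diag}.
\end{proof}

The last step, from \eqref{eq:row} to \eqref{eq:diag}, is essentially the one
in~\cite{ELN}. The saving lies in Lemma~\ref{lem:sweep}, which takes the place of
Theorem~2.2, Lemmas~2.4 and~2.5, and the separate refinement argument of that paper.
The first inequality in the proof of the lemma is the usual starting point for block
Gershgorin theorems, where it is applied to a null vector;
see~\cite[Theorem~1]{FeiVar62} and~\cite[Lemma~3.1]{ELN}.

Note that the bounds can only improve as $t$ grows. We have
$\tau_{i,1}\leq\tau_{i,0}$ and $\omega_{i,1}\leq\omega_{i,0}$, and the monotonicity of
the fractions in \eqref{eq:tau} carries these inequalities from each step to the next.
Replacing every factor in \eqref{eq:above} and \eqref{eq:below} by the largest one, we
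also recover~\cite[Corollary~2.8]{ELN}.

\begin{corollary}\label{cor:decay}
Let $A$ be as in \eqref{eq:A}--\eqref{eq:H}, let $t\geq 1$, and put
$\rho_{1,t}=\max_k\tau_{k,t}$ and $\rho_{2,t}=\max_k\omega_{k,t}$. Then
\[
\|Z_{ij}\|\leq\rho_{1,t}^{\,j-i}\|Z_{jj}\|\quad\text{for $i<j$},\qquad
\|Z_{ij}\|\leq\rho_{2,t}^{\,i-j}\|Z_{jj}\|\quad\text{for $i>j$}.
\]
\end{corollary}

\section{Scaled diagonal bounds and cases of equality}\label{s:sharp}

The upper bound in \eqref{eq:diag} comes with a condition on its denominator. If we
scale \eqref{eq:row} before taking norms, then no such condition is needed in the last
refinement step.

\begin{corollary}\label{cor:scaled}
Let $A$ be as in \eqref{eq:A}--\eqref{eq:H}, let $t\geq 1$, and put
$\varepsilon_{j,t}=c_j\tau_{j-1,t}+b_j\omega_{j+1,t}$. Then
\begin{equation}\label{eq:scaled}
\frac{\|A_j^{-1}\|}{1+\varepsilon_{j,t}}\leq\|Z_{jj}\|\leq
\frac{\|A_j^{-1}\|}{1-\varepsilon_{j,t}},\qquad\text{for $j=1,\dots,n$,}
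\end{equation}
where the upper bound requires $\varepsilon_{j,t}<1$. This always holds for
$t\geq n-1$.
\end{corollary}

\begin{proof}
Multiplying \eqref{eq:row} from the left by $A_j^{-1}$ and using \eqref{eq:step}, we get
$\|Z_{jj}-A_j^{-1}\|\leq\varepsilon_{j,t}\|Z_{jj}\|$. The triangle inequality then
gives \eqref{eq:scaled}.

For $0\leq s<1$ we have $b_i+c_is=(1-s)b_i+s(b_i+c_i)<1$, i.e., $b_i/(1-c_is)<1$.
Starting from $\tau_{0,t}=0$, induction on $i$ shows that $\tau_{i,t}<1$ for $t\geq i$.
By symmetry, $\omega_{i,t}<1$ for $t\geq n+1-i$. Hence
$\varepsilon_{j,t}\leq\max\{\tau_{j-1,t},\omega_{j+1,t}\}<1$ for $t\geq n-1$.
\end{proof}

We have $\varepsilon_{j,t}\leq\|A_j^{-1}\|\delta_{j,t}$ and $\|I\|\geq 1$. Thus,
whenever the upper bound in \eqref{eq:diag} applies, the one in \eqref{eq:scaled}
applies as well and is at least as tight. We finish with two examples, in both of
which $t=n-1$.

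\begin{example}\label{ex:scalar}{\rm
Take nonnegative numbers $b_i,c_i$ satisfying \eqref{eq:H} and $c_1=b_n=0$. Let
$M\in\mathbb{R}^{n\times n}$ be the tridiagonal matrix with $M_{ii}=1$,
$M_{i,i+1}=-b_i$ and $M_{i,i-1}=-c_i$, so that $m=1$, and let $\|\cdot\|=|\cdot|$. The
$j$th column $x$ of $M^{-1}$ satisfies $x_i=c_ix_{i-1}+b_ix_{i+1}$ for $i\neq j$, where
$x_0=x_{n+1}=0$. By \eqref{eq:stat} we have $\tau_{i,t}=b_i/(1-c_i\tau_{i-1,t})$ for
$1\leq i<n$, and so induction gives $x_i=\tau_{i,t}x_{i+1}$ for $i<j$. By symmetry,
$x_i=\omega_{i,t}x_{i-1}$ for $i>j$, and the $j$th equation becomes
$(1-\varepsilon_{j,t})x_j=1$. Hence \eqref{eq:above}, \eqref{eq:below} and the upper
bound in \eqref{eq:scaled} are equalities for $M$; cf.~\cite{Nab99}. It follows that,
for any $A$ as in \eqref{eq:A}--\eqref{eq:H} with these $b_i$ and $c_i$, the three
bounds combine to
\begin{equation}\label{eq:comp}
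\|Z_{ij}\|\leq (M^{-1})_{ij}\,\|A_j^{-1}\|,\qquad\text{for $i,j=1,\dots,n$.}
\end{equation}
This is a comparison inequality of the kind known from the theory of block
$H$-matrices~\cite{Rob69}.
}\end{example}

\begin{example}\label{ex:laplace}{\rm
Let $A=T\otimes I+I\otimes T$ with $T=\tridiag(-1,2,-1)\in\mathbb{R}^{n\times n}$, and
use the $2$-norm. The diagonal blocks are $T+2I$, and $B_i=C_i=-I$ for
$i=1,\dots,n-1$. Let $\mu>2$ be the smallest eigenvalue of $T+2I$, with
eigenvector~$v$. Then $\|A_j^{-1}\|_2$ and all nonzero $b_i$ and $c_i$ equal $1/\mu$.
For the corresponding matrix $M$ of Example~\ref{ex:scalar} we have
$A(x\otimes v)=\mu\,(Mx)\otimes v$ for all $x\in\mathbb{R}^n$, and hence
$Z_{ij}v=\mu^{-1}(M^{-1})_{ij}\,v$. So equality holds in \eqref{eq:comp}. Since
$\delta_{j,t}=\mu\varepsilon_{j,t}$, all upper bounds of Theorem~\ref{thm:main} are
equalities for $t=n-1$. In particular, the relative error $7.141\times10^{-13}$
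reported for $n=9$ and $t=8$ in~\cite[Example~2.1]{ELN} is zero in exact arithmetic.
}\end{example}

\begin{thebibliography}{10}

\bibitem{Ben16}
{\sc M.~Benzi}, {\em Localization in matrix computations: theory and applications}, in
Exploiting Hidden Structure in Matrix Computations: Algorithms and Applications,
Lecture Notes in Math. 2173, Springer, Cham, 2016, pp.~211--317.

\bibitem{BenEtAl17}
{\sc M.~Benzi, T.~M. Evans, S.~P. Hamilton, M.~Lupo~Pasini, and S.~R. Slattery},
{\em Analysis of Monte Carlo accelerated iterative methods for sparse linear systems},
Numer. Linear Algebra Appl., 24 (2017), e2088.

\bibitem{BoiEid25}
{\sc P.~Boito and Y.~Eidelman}, {\em Quasiseparable LU decay bounds for inverses of
banded matrices}, arXiv:2506.16339, 2025.

\bibitem{DemMosSmi84}
{\sc S.~Demko, W.~F. Moss, and P.~W. Smith}, {\em Decay rates for inverses of band
matrices}, Math. Comp., 43 (1984), pp.~491--499.

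\bibitem{ELN}
{\sc C.~Echeverr{\'i}a, J.~Liesen, and R.~Nabben}, {\em Block diagonal dominance of
matrices revisited: bounds for the norms of inverses and eigenvalue inclusion sets},
Linear Algebra Appl., 553 (2018), pp.~365--383. Numbering as in arXiv:1712.05662,
version dated May 16, 2018.

\bibitem{FeiVar62}
{\sc D.~G. Feingold and R.~S. Varga}, {\em Block diagonally dominant matrices and
generalizations of the Gerschgorin circle theorem}, Pacific J. Math., 12 (1962),
pp.~1241--1250.

\bibitem{Ike79}
{\sc Y.~Ikebe}, {\em On inversion of Hessenberg matrices}, Linear Algebra Appl.,
24 (1979), pp.~93--97.

\bibitem{Ker70}
{\sc D.~Kershaw}, {\em Inequalities on the elements of the inverse of a certain
tridiagonal matrix}, Math. Comp., 24 (1970), pp.~155--158.

\bibitem{Nab99}
{\sc R.~Nabben}, {\em Two-sided bounds on the inverses of diagonally dominant
tridiagonal matrices}, Linear Algebra Appl., 287 (1999), pp.~289--305.

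\bibitem{Ost52}
{\sc A.~M. Ostrowski}, {\em Note on bounds for determinants with dominant principal
diagonal}, Proc. Amer. Math. Soc., 3 (1952), pp.~26--30.

\bibitem{PelPol01}
{\sc R.~Peluso and T.~Politi}, {\em Some improvements for two-sided bounds on the
inverse of diagonally dominant tridiagonal matrices}, Linear Algebra Appl.,
330 (2001), pp.~1--14.

\bibitem{Rob69}
{\sc F.~Robert}, {\em Blocs-$H$-matrices et convergence des m\'ethodes it\'eratives
classiques par blocs}, Linear Algebra Appl., 2 (1969), pp.~223--265.

\bibitem{ShiJi96}
{\sc P.~N. Shivakumar and C.~Ji}, {\em Upper and lower bounds for inverse elements of
finite and infinite tridiagonal matrices}, Linear Algebra Appl., 247 (1996),
pp.~297--316.

\end{thebibliography}

\end{document}
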